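# Which Action Couplings Realize Best Response? A Classification for Neuromorphic Decision Dynamics near Onset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neuromorphic decision dynamics are meant to select the action that maximizes the projection of the evidence onto the dominant eigenspace of an action-coupling matrix. We determine for which symmetric couplings they do so. We work near a supercritical onset, with the dynamics started from rest, in the scaling where gain, saturation and evidence balance. Best response is realized exactly when a cubic vector field is tangent to the walls of the normal fan of an action polytope. Almost every proper eigenspace of dimension at least two fails this test. For vertex-transitive couplings, the admissible polytopes are products of spherical designs and Coxeter matroid polytopes subject to a fourth-moment condition. For translation-invariant couplings on a finite abelian group, they are exactly the products of regular polygons, simplices, cross-polytopes and demicubes. This yields an explicit list of all admissible circulant couplings. Every inadmissible coupling makes sequential play cycle in some two-agent exact potential game. Some circulant couplings send all agents to the global minimizer of the potential in a coverage game.

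## I. Introduction

An agent choosing among related actions usually cares about a few features of its evidence. A robot selecting a heading may need only the first spatial harmonic of its sensor field. To separate two nearby targets, it needs several harmonics. An agent selecting a bundle of tasks may need one value for each task. In each case the relevant features span a subspace, and the desired action maximizes the projection of the evidence onto it.

Sinhmar, Srivastava and Leonard [1] proposed to compute this projected best response with nonlinear opinion dynamics (NOD) [2], whose coupling matrix has the relevant subspace as its dominant eigenspace. They analyze circulant couplings with one dominant harmonic. They then pose an inverse design problem: given a subspace, construct a coupling for which it is dominant.

We ask a question that precedes this design problem. *Once a subspace is dominant, do the dynamics select its best response?* Commitment requires saturation. Saturation acts on each action separately, so it can rotate the state inside the dominant eigenspace. This rotation does not become small near onset.

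Our answer draws on three lines of work. First, bifurcation analyses of NOD show that the projected input selects the branch when the critical eigenspace is a line [3], [4]. Decisions on a ring are treated in [1], [5], and the recent navigation design [6] uses a simple dominant eigenvalue. Symmetrically placed populations are used to shape the attractors of low-rank networks in [7]. To our knowledge, the eigenspaces for which the selected action is correct have not been characterized. Second, our action polytope is Godsil's eigenpolytope [8]. Reflections in the edges of an inscribed polytope are studied by Manecke and Sanyal [9], and they underlie the Gelfand–Serganova description of Coxeter matroids [10]. Third, rotation-invariant sums of fourth powers are classical in the theory of spherical designs [11], [12].

All of our results concern the onset regime of Assumptions 1 and 2 below. Our **contributions** are as follows.

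1. We give a necessary and sufficient condition for a symmetric coupling to realize best response (Theorem 1). It fails for almost every proper eigenspace of dimension at least two (Corollary 1).
2. For vertex-transitive couplings, we reduce the condition to spherical designs and Coxeter matroid polytopes of classical type (Theorem 2).
3. We classify the translation-invariant couplings on finite abelian groups that realize best response (Theorem 3), and list the circulant ones by their dominant frequencies (Corollary 2).
4. We prove that the same condition decides whether sequential play converges in all nondegenerate exact potential games (Theorem 4).
5. We exhibit circulant couplings for which the dynamics select the unique worst action (Theorem 5).

Section II formulates the problem. Section III proves the criterion and the classifications. Section IV treats games, and Section V concludes.

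## II. Problem Formulation

### A. Problem Setup

There are $K$ actions and a real symmetric coupling matrix $A\in\mathbb R^{K\times K}$. Let $E$ be the eigenspace of its largest eigenvalue, let $m=\dim E$, and let $P$ be the orthogonal projection onto $E$. As in [1], the utility of action $k$ under evidence $b\in\mathbb R^K$ is $(Pb)_k$. We use the standard inner product.

Set $u_k=Pe_k$. For $x\in E$,
$$x_k=\langle u_k,x\rangle,\qquad \sum_k\langle u_k,x\rangle^2=|x|^2. \tag{1}$$
The *action polytope* is $Q=\operatorname{conv}\{u_k\}$.

Actions with $u_j=u_k$ have equal utility under all evidence, so we do not ask the dynamics to distinguish them. Define the open cones
$$C_k=\{x\in E:\ x_k>x_j\text{ whenever }u_j\ne u_k\}.$$
Thus $k$ is a *strict best response* to $b$ when $Pb\in C_k$. The cone $C_k$ is nonempty exactly when $u_k$ is a vertex, and the union of these cones is dense in $E$. We use two standard facts about polytopes [13].

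- **(F1)** If $[u_j,u_k]$ is an edge of $Q$, then $\overline C_j\cap\overline C_k$ has nonempty interior in the hyperplane $H_{jk}=\{x\in E:x_j=x_k\}$.
- **(F2)** The edge graph of $Q$ is connected. At a vertex $u_k$, every $u_l-u_k$ is a nonnegative combination of the edge vectors leaving $u_k$.

### B. Decision Dynamics near Onset

The decision state $z\in\mathbb R^K$ follows the model of [1], with the time constant and leakage scaled to one:
$$\dot z=-z+S(\alpha Az+\tilde b). \tag{2}$$
Here $S$ acts componentwise, $\alpha$ is the gain and $\tilde b$ is the input.

**Assumption 1 (Supercritical onset).** The largest eigenvalue of $A$ is positive, and is scaled to $1$. The function $S$ is odd and $\mathcal C^5$, with $S(y)=y-cy^3+O(y^5)$ and $c>0$.

For example, $S=\tanh$ is allowed. The critical gain is $\alpha=1$.

**Assumption 2 (Onset window).** We take $\alpha=1+\nu\varepsilon^2$, $\tilde b=\varepsilon^3b$ and $z(0)=0$, where $\nu\in\mathbb R$ and $b\in\mathbb R^K$ are fixed and $\varepsilon>0$ is small.

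In this scaling the linear, cubic and evidence terms of the reduced equation of [1] have the same order. Both signs of $\nu$ are allowed, and $b$ need not lie in $E$.

**Definition.** The dynamics *select* $k$ at $(\nu,b)$ if, for all sufficiently small $\varepsilon>0$,
$$\liminf_{t\to\infty}\,(z_k(t)-z_j(t))>0\qquad\text{whenever }u_j\neq u_k .$$
The coupling *realizes best response at $\nu$* if the dynamics select $k$ at $(\nu,b)$ whenever $Pb\in C_k$.

Replacing $\varepsilon$ by $r\varepsilon$ shows that
$$(\nu,b)\ \text{ and }\ (r^2\nu,r^3b)\ \text{ select the same actions, for every } r>0. \tag{3}$$

## III. Analysis of Action Selection

The analysis rests on a quartic form on $E$ and its gradient:
$$q(x)=\sum_k\langle u_k,x\rangle^4,\qquad T(x)=\tfrac14\nabla q(x)=P(x^{\circ3}),$$
where $x^{\circ 3}$ is the entrywise cube.

### A. Low-Dimensional Reduction

We first need a version of the reduction in [1, Lemma 1] that holds along the whole trajectory.

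**Lemma 1 (Uniform reduction).** *Write $z=\varepsilon x+\varepsilon^3w$ with $x\in E$ and $w\perp E$. For small $\varepsilon$, both $x$ and $w$ are bounded independently of $t$ and $\varepsilon$. In the time $s=\varepsilon^2t$,*
$$x'=\nu x-cT(x)+Pb+O(\varepsilon^2), \tag{4}$$
*uniformly for $s\ge0$.*

*Proof.* On bounded sets of $(x,w)$, Taylor expansion of (2) gives
$$\dot z=\varepsilon^3\big(\nu x+(A-I)w+b-cx^{\circ3}\big)+O(\varepsilon^5).$$
Projecting onto $E$ gives (4). Projecting onto $E^\perp$ gives
$$\dot w=(A-I)w+(I-P)(b-cx^{\circ3})+O(\varepsilon^2).$$
We have $\langle x,T(x)\rangle=q(x)\ge|x|^4/K$. Also $\langle w,(A-I)w\rangle\le-\gamma|w|^2$ for some $\gamma>0$.

Choose $R$ with $cR^3/K>|\nu|R+|b|$, and then choose $R'>(|b|+cR^3)/\gamma$. For small $\varepsilon$, the vector field points strictly inward on the boundary of $\{|x|\le R,\ |w|\le R'\}$. The trajectory starts in this set and therefore stays in it. ∎

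**Lemma 2 (The rule that is computed).** *The map $T$ is a homeomorphism of $E$. If $v\in C_k$ and $Pb_0=cT(v)$, then the dynamics select $k$ at every $(\nu,b)$ in a neighborhood of $(0,b_0)$.*

*Proof.* The scalar inequality $(\xi^3-\eta^3)(\xi-\eta)\ge(\xi-\eta)^4/4$ gives
$$\langle T(x)-T(y),x-y\rangle\ge |x-y|^4/(4K). \tag{5}$$
So $T$ is injective with a continuous inverse. It is onto because $q(x)/4-\langle y,x\rangle$ has a minimizer for every $y\in E$.

Choose $\delta>0$ so that the closed ball of radius $\delta$ about $v$ lies in $C_k$. Put $\varrho=|x-v|$. By (4) and (5), whenever $\varrho>0$,
$$\varrho'\le-\frac{c}{4K}\varrho^3+|\nu|(\varrho+|v|)+|b-b_0|+O(\varepsilon^2).$$
Take $(\nu,b)$ close to $(0,b_0)$, and then take $\varepsilon$ small. The right side is then at most $-c\varrho^3/(8K)$ for all $\varrho\ge\delta$. Hence $x$ enters the ball and remains there. Since $z=\varepsilon x+O(\varepsilon^3)$, action $k$ is selected. ∎

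At the critical gain, the dynamics therefore maximize $T^{-1}(Pb)$, whereas the best response maximizes $Pb$.

### B. A Criterion for Realization

**Theorem 1 (Wall criterion).** *Under Assumptions 1 and 2, the following are equivalent.*

1. *$A$ realizes best response at some $\nu$.*
2. *$A$ realizes best response at every $\nu$.*
3. *$T(H_{jk})\subseteq H_{jk}$ for every edge $[u_j,u_k]$ of $Q$.*

*Proof.* Clearly 2 implies 1.

*1 implies 3.* By (3), $A$ realizes best response at $r^2\nu$ for every $r>0$. Take $v\in C_k$ such that $T(v)$ lies in some $C_l$. Such points are dense in $C_k$, because $T$ is a homeomorphism.

For small $r$, the dynamics at $(r^2\nu,cT(v))$ select $k$ by Lemma 2 and select $l$ by hypothesis. Thus $u_l=u_k$. By continuity, $T(\overline C_k)\subseteq\overline C_k$ for every $k$.

For an edge $[u_j,u_k]$, the polynomial $T(x)_j-T(x)_k$ therefore vanishes on $\overline C_j\cap\overline C_k$. By (F1), it vanishes on $H_{jk}$.

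*3 implies 2.* Let $Pb\in C_k$, and let $u_j$ be a neighbor of $u_k$. Put $h=x_k-x_j$ and $\beta=(Pb)_k-(Pb)_j>0$. By condition 3, $T(x)_k-T(x)_j=h\,g(x)$ for a quadratic form $g$. Then (4) gives
$$h'=(\nu-cg(x))\,h+\beta+O(\varepsilon^2),\qquad h(0)=0.$$
By Lemma 1, $|\nu-cg(x)|\le L$ for some $L>0$ independent of $\varepsilon$. For small $\varepsilon$, variation of constants yields
$$h(s)\ge\frac{\beta}{2L}(1-e^{-Ls}).$$
This holds for every neighbor of $u_k$. By (F2), each $x_k-x_l$ with $u_l\ne u_k$ is eventually bounded below by a positive constant independent of $\varepsilon$. Since $z=\varepsilon x+O(\varepsilon^3)$, action $k$ is selected. ∎

We call $A$, or $E$, *admissible* when these conditions hold. Admissibility depends only on $E$. It is unaffected by the spectral gap and by the choice of $S$ within Assumption 1.

**Example 1.** Take $K=6$, with actions $0,\dots,5$, and let the first two harmonics be dominant. Then $P$ subtracts the mean separately on the even and on the odd actions. For
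$$v=(3,4,2,-2,-5,-2)\quad\text{we have}\quad T(v)=(57,48,38,-24,-95,-24).$$
With evidence $b=T(v)$, the best response is action $0$. By Lemma 2, the dynamics select action $1$ for all small $|\nu|$.

**Corollary 1 (Generic failure).** *If $2\le m\le K-1$, the admissible $m$-dimensional subspaces of $\mathbb R^K$ have measure zero in the Grassmannian.*

*Proof.* Fix $j\ne k$ and put $n=u_j-u_k$. If $T(H_{jk})\subseteq H_{jk}$, then
$$\big\langle n,\;T\big(|n|^2Py-\langle n,y\rangle n\big)\big\rangle=0\quad\text{for all }y\in\mathbb R^K .$$
The coefficients of this cubic in $y$ are analytic functions on the connected Grassmannian.

They do not all vanish identically. To see this, take $(j,k)=(1,2)$. Let $E$ be the plane $(1,0,2)^\perp\subset\mathbb R^3$ together with $m-2$ further coordinate axes. The point $x=(2,2,-1,0,\dots,0)$ lies in $H_{12}$, but $T(x)_1=34/5$ and $T(x)_2=8$.

So each pair $(j,k)$ defines a null set. Since $Q$ has an edge when $m\ge2$, the admissible subspaces lie in a finite union of null sets. ∎

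### C. Vertex-Transitive Couplings

Call $A$ *vertex-transitive* if the permutations commuting with $A$ act transitively on the actions. In that case:

- $|u_k|^2=m/K$ for all $k$, so every $u_k$ is a vertex of $Q$;
- every vertex represents the same number of actions;
- $\mathbf 1$ is an eigenvector of $A$, so either $\mathbf 1\in E$ or $\mathbf 1\perp E$.

The reflection of $E$ in $H_{jk}$ exchanges $u_j$ and $u_k$. Let $W$ be the group generated by these reflections over all edges of $Q$. It need not be finite, and it need not preserve $Q$.

**Lemma 3 (Invariant walls are mirrors).** *A vertex-transitive coupling is admissible if and only if $q$ is $W$-invariant.*

*Proof.* Fix an edge. Write $x=y+\tau n$, where $y\in H_{jk}$ and $n$ is a unit normal to $H_{jk}$. Expand
$$q=p_4(y)+\tau p_3(y)+\tau^2p_2(y)+\tau^3p_1(y)+\tau^4p_0 .$$
The wall criterion for this edge says that $p_3=0$. Invariance under the reflection says that $p_3=p_1=0$.

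By (1),
$$\Delta q=12\sum_l|u_l|^2\langle u_l,x\rangle^2=\frac{12m}{K}|x|^2 .$$
Comparing the coefficients of $\tau$ gives $\Delta_yp_3+6p_1=0$. Hence $p_3=0$ forces $p_1=0$. ∎

Suppose $\mathbf 1\in E$. Replacing $E$ by $E\cap\mathbf 1^\perp$ translates $Q$ and restricts $q$ to a $W$-invariant subspace. By Lemma 3, this preserves admissibility. Necessary conditions on $Q$ may therefore be derived under the assumption $\mathbf 1\perp E$, which we now make.

The edge vectors then span $E$, because a vector of $E$ orthogonal to all of them is constant. Partition them as finely as possible into mutually orthogonal classes, with spans $E_1,\dots,E_r$. Then $W=W_1\times\dots\times W_r$. Each $W_i$ is irreducible on $E_i$, since an invariant subspace contains or is orthogonal to each edge vector.

Let $Q_i$ be the projection of $Q$ onto $E_i$. We call the $Q_i$ the *factors* of $Q$, and claim that
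$$Q=Q_1\times\dots\times Q_r. \tag{6}$$
Let $x=\sum_ix^{(i)}$ with $x^{(i)}\in E_i$, and let a vertex $u$ maximize $\langle x,\cdot\rangle$ on $Q$. Every edge vector at $u$ lies in a single $E_i$. By (F2), $u$ also maximizes each $\langle x^{(i)},\cdot\rangle$. The two sides of (6) thus have the same support function.

By (F2), the vertices of $Q_i$ lie in one $W_i$-orbit. By (6), the components $X_i$ of a uniformly random vertex of $Q$ are independent and uniform on the vertices of the $Q_i$. They have mean zero and, by (1), covariance $I/K$. Put $q_i(y)=\mathbb E\langle X_i,y\rangle^4$.

**Theorem 2 (Designs or Coxeter matroids).** *Let $A$ be vertex-transitive with $\mathbf 1\perp E$. Then $A$ is admissible if and only if every factor $Q_i$ satisfies at least one of the following conditions.*

- *(a) The form $q_i$ is a multiple of $|y|^4$. Equivalently, the vertices of $Q_i$ and their negatives, counted with multiplicity, form a spherical $5$-design.*
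- *(b) The group $W_i$ is finite of type $\mathsf A$, $\mathsf B$ or $\mathsf D$, and the vertices of $Q_i$ have the same fourth moments as the whole $W_i$-orbit containing them.*

In case (b), the vertices lie in one orbit of a finite reflection group and the edges are perpendicular to its mirrors. So $Q_i$ is a Coxeter matroid polytope [10].

*Proof.* By independence,
$$\frac{q(x)}K=\sum_iq_i(x^{(i)})+\frac6{K^2}\sum_{i<l}|x^{(i)}|^2|x^{(l)}|^2 .$$
By Lemma 3, $A$ is admissible exactly when each $q_i$ is $W_i$-invariant. Both (a) and (b) imply this.

Conversely, suppose $q_i$ is invariant and (a) fails. Eaton and Perlman [14] proved that an infinite irreducible group generated by orthogonal reflections is dense in the orthogonal group. So $W_i$ is finite.

By Chevalley's theorem, the invariants of $W_i$ form a polynomial ring. This ring has no generator of degree one and exactly one of degree two. Since $q_i$ is not a multiple of $|y|^4$, some generator has degree four. By the table of degrees [15, §3.7], this happens only in types $\mathsf A$, $\mathsf B$ and $\mathsf D$.

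Finally, $q_i$ equals its average over $W_i$, which is the fourth-moment form of the whole orbit. ∎

**Remark.** The Gram matrix of a finite orbit of an irreducible orthogonal group is a vertex-transitive coupling. Its action polytope is similar to the convex hull of the orbit. This gives three kinds of admissible examples.

- Orbits of irreducible finite reflection groups are admissible, since their edges are perpendicular to mirrors. Choosing a fixed number of tasks with additive utilities is of this kind.
- Every orbit of the rotation group of the icosahedron satisfies (a).
- The $792$ six-element sets that are not blocks of the Steiner system $S(5,6,12)$ satisfy (b) without filling the orbit of $S_{12}$. They form one $M_{12}$-orbit, a combinatorial $5$-design, and the bases of a matroid.

### D. Translation-Invariant Couplings

Now let the actions form a finite abelian group $G$, and let $A_{gh}$ depend only on $g-h$. This covers rings, tori and Hamming cubes.

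A *demicube* is the convex hull of the points of $\{\pm t\}^d$ with an even number of minus signs. We count a segment as a simplex and a point as an empty product.

**Theorem 3 (Abelian classification).** *A symmetric translation-invariant coupling on a finite abelian group is admissible if and only if $Q$ is an orthogonal product of regular polygons, regular simplices, regular cross-polytopes and demicubes.*

*Proof.* In each listed polytope, reflection in the perpendicular bisector of any edge is a symmetry. The same holds for their products. Then $W$ permutes the vertices of $Q$ and preserves $q$, so Lemma 3 gives sufficiency.

For necessity, assume $\mathbf 1\perp E$. The space $E$ is an orthogonal sum of *Fourier components*, one for each conjugate pair $\{\chi,\bar\chi\}$ of dominant characters. These are pairwise inequivalent irreducible real representations of $G$, of dimension one or two. Up to a fixed similarity, $u_g$ projects to $\chi(g)$ in such a component. So $Q$ projects onto a centered segment or a centered regular polygon.

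*Step 1: Fourier components respect the factors.* Let $\Pi$ be the projection onto a component $F$. The form $\langle u,\Pi u\rangle$ is constant on the vertices of $Q$. Take $i\neq l$, vertices $y,y'$ of $Q_i$, and vertices $w,w'$ of $Q_l$. A mixed second difference in the product (6) gives
$$\langle y-y',\Pi(w-w')\rangle=0.$$
These differences span $E_i$ and $E_l$. Hence $\Pi$ preserves every $E_i$.

It follows that $E_i$ is the orthogonal sum of its nonzero intersections with the components. Call these intersections *pieces*. Each piece has dimension at most two. Varying one factor at a time shows that the vertices of $Q_i$ have projections of constant length on each piece.

If a planar component splits into two pieces, its regular polygon has all its vertices among the corners of a rectangle. The polygon is then a square, and $\chi$ has order four.

*Step 2: The shape of a factor.* A one-dimensional factor is a segment. A two-dimensional factor with two pieces would have its vertices among four points $(\pm t_1,\pm t_2)$. The vertices span and have mean zero, so the factor would be a rectangle, contrary to irreducibility. Thus a two-dimensional factor is a single component and is a regular polygon.

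Suppose $d=\dim E_i\ge3$. Let $\mathcal Z$ be the space of quadratic forms on $E_i$ that vanish on the vertices of $Q_i$. It has three properties.

- Its members are traceless, since $\mathbb Ef(X_i)=\operatorname{tr}f/K$. It does not contain all traceless forms, because these have no common nonzero root.
- If $\Pi$ projects onto a piece, then $\mathcal Z$ contains $|\Pi y|^2-\kappa|y|^2$ for some $\kappa$. In particular, $\mathcal Z\neq0$.
- It is invariant under every linear isometry preserving $q_i$. Indeed, $f\in\mathcal Z$ exactly when $\mathbb Ef(X_i)^2=0$, and this depends only on fourth moments.

In case (a) of Theorem 2, a nonzero member of $\mathcal Z$ would vanish on a whole sphere, which is impossible. So (b) holds, and $\mathcal Z$ is a nonzero proper $W_i$-submodule of the traceless forms.

Use standard coordinates. In type $\mathsf A$, the space $E_i$ is the sum-zero hyperplane of $\mathbb R^n$, with $n=d+1\ge4$. In types $\mathsf B$ and $\mathsf D$, it is $\mathbb R^d$. The traceless forms decompose as $\mathcal Z_1\oplus\mathcal Z_2$, spanned by the coordinate permutations of the following forms:

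| Type | $\mathcal Z_1$ | $\mathcal Z_2$ |
|---|---|---|
| $\mathsf A$ | $y_1^2-y_2^2$ | $(y_1-y_2)(y_3-y_4)$ |
| $\mathsf B$, $\mathsf D$ | $y_1^2-y_2^2$ | $y_1y_2$ |

Except in type $\mathsf D_4$, these summands are irreducible and inequivalent. In type $\mathsf A$ they are the Specht modules $(n-1,1)$ and $(n-2,2)$. In types $\mathsf B$ and $\mathsf D$, the module $\mathcal Z_1$ is the standard representation of the coordinate permutations, while the monomials $y_jy_l$ carry distinct nontrivial characters of the sign changes and are permuted transitively.

In type $\mathsf D_4$, the module $\mathcal Z_2$ splits into the two modules generated by $y_1y_2\pm y_3y_4$. The resulting three summands are irreducible and inequivalent, and triality permutes them transitively. The space $\mathcal Z$ consists of one or two of them. So in every type we may choose standard coordinates in which $\mathcal Z=\mathcal Z_1$ or $\mathcal Z=\mathcal Z_2$. There are three cases.

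*Case $\mathcal Z=\mathcal Z_2$.* In type $\mathsf A$, sort the coordinates of a vertex. The equation $(y_1-y_{n-1})(y_2-y_n)=0$ shows that $n-1$ of them agree, so the orbit is that of a regular simplex. In types $\mathsf B$ and $\mathsf D$, a vertex has one nonzero coordinate, so the orbit is that of a cross-polytope. The vertices of $Q_i$ span and have mean zero. In both situations they must fill the orbit.

*Case $\mathcal Z=\mathcal Z_1$, type $\mathsf A$.* The projection $\Pi$ onto a piece is now the compression of a diagonal matrix to the sum-zero hyperplane. Suppose the diagonal has distinct values $\delta_j$ with multiplicities $n_j$. The compression has eigenvalue $\delta_j$ with multiplicity $n_j-1$. Its other eigenvalues are the roots of $\sum_j n_j/(\delta_j-\lambda)$, one strictly between each two consecutive values.

Since $\Pi$ has exactly two eigenvalues and $n\ge4$, the multiplicities must be $1$ and $n-1$. So each piece is a line $\mathbb R(e_j-\mathbf 1/n)$ or its orthogonal complement in $E_i$. No two of these lines are orthogonal. Hence some piece has dimension $n-2$, which forces $n=4$.

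The vertices have coordinates of equal absolute value, so they lie among the six permutations of $(t,t,-t,-t)$. They span and have mean zero, so $Q_i$ is a regular octahedron.

*Case $\mathcal Z=\mathcal Z_1$, type $\mathsf B$ or $\mathsf D$.* The vertices lie in $\{\pm t\}^d$, and the covariance gives $t=K^{-1/2}$. The projections onto pieces are diagonal, so the pieces are coordinate subspaces. Each edge is parallel to a root, so it changes at most two coordinates.

Call a factor *cubical* if it falls in this last case or has dimension one. It remains to identify the product $Q'$ of the cubical factors.

*Step 3: The cubical factors.* The group $G$ permutes the factors isometrically, so it preserves the span $E'$ of $Q'$. Hence $E'$ is a sum of Fourier components. Each of them is a coordinate line or plane, so its character has order two or four.

Number the corners of each corresponding segment or square cyclically, starting from the projection of $u_0$. This labels the vertices of the cube $\{\pm t\}^{\dim E'}$ by a product $\Gamma$ of copies of $\mathbb Z_2$ and $\mathbb Z_4$. The vertices of $Q'$ form a subgroup $\Lambda\le\Gamma$, namely the image of $G$ under these characters.

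Let $f_j$ be the standard generators of $\Gamma$. The edge graph of $Q'$ is connected and translation-invariant, so the neighbors of $0$ generate $\Lambda$. An edge changes at most two cube coordinates. These neighbors therefore have the form $\pm f_j$, $2f_j$ or $\pm f_j\pm f_l$.

Link $j$ and $l$ when the last form occurs. Both $\Lambda$ and $Q'$ split as products over the connected blocks, so it suffices to treat one block. After changing the signs of generators along a spanning tree, $\Lambda$ contains every $f_j-f_l$. The quotient $\Gamma/\Lambda$ is then generated by the common image of the $f_j$. Consequently,
$$\Lambda=\Big\{\gamma\in\Gamma:\ \sum_j\gamma_j\equiv0 \pmod h\Big\},\qquad h\in\{1,2,4\}.$$
For $h=1$ we obtain a cube, which is a product of segments. For $h=2$ we obtain a demicube.

Suppose $h=4$. Then every coordinate group is $\mathbb Z_4$. There are at least three of them, because the characters are nontrivial and no two are equal or conjugate. The conditions $\gamma_1,\gamma_2\in\{0,1\}$ and $\gamma_j=0$ for $j>3$ define a face of the cube. It contains exactly four points of $\Lambda$, whose first three entries are
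$$(0,0,0),\quad(1,0,3),\quad(0,1,3),\quad(1,1,2).$$
The first two entries trace the corners of a square. So the only possible affine dependence equates the midpoints of the two diagonals, and this fails in the third entry.

The four points thus span a tetrahedral face. Its edge from $(0,0,0)$ to $(1,1,2)$ changes four cube coordinates, a contradiction. ∎

### E. Circulant Couplings

For $G=\mathbb Z_K$, let $M=-M\subseteq\mathbb Z_K$ be the set of dominant frequencies.

**Corollary 2 (All admissible circulants).** *A symmetric circulant coupling is admissible if and only if $M\setminus\{0\}=M_1\cup\dots\cup M_r$, with $r\geq 0$, where the subgroups $G_i=\langle M_i\rangle$ have pairwise coprime orders and each $M_i$ is one of*
$$\{a,-a\},\qquad G_i\setminus\{0\},\qquad G_i\setminus2G_i\ \ (|G_i|\text{ even}).$$

*Proof.* The polytope of a frequency set $M_i$ has dimension $|M_i|$ and has $|G_i|$ vertices. The three listed sets give, respectively, a polygon or segment, a simplex, and a cross-polytope. For coprime orders, the Chinese remainder theorem shows that $Q$ is their product. Theorem 3 gives sufficiency.

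For necessity, remove $0$ from $M$ and use Steps 1 and 2 above. A factor containing a whole Fourier component is $G$-invariant. Only the plane with frequencies $\pm K/4$ can split between factors. If it does, a generator of $G$ rotates it by a right angle and exchanges those two factors. They then contain no other piece, and we merge them into a square.

Every factor is now $G$-invariant and corresponds to a frequency set $M_i$. The cyclic group $G$ acts transitively on the product of their vertex sets, so the orders $|G_i|$ are pairwise coprime. The possible factors are as follows.

- A segment or polygon is a single component, so $M_i=\{\pm a\}$.
- A simplex has $|M_i|=|G_i|-1$, so $M_i=G_i\setminus\{0\}$.
- A cubical factor of dimension at least three uses only characters of order two or four. So $M_i=\{K/2,\pm K/4\}=G_i\setminus\{0\}$.
- In a cross-polytope, some translation $g$ sends a vertex to its negative. Every character in $M_i$ equals $-1$ at $g$, so $M_i\cap2G_i=\emptyset$. Since $|M_i|=|G_i|/2$, we get $M_i=G_i\setminus2G_i$. ∎

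The setting of [1] is the case $M=\{\pm k_\star\}$, which is always admissible. If the first harmonic is dominant, there are only three possibilities for $M\setminus\{0\}$: the set $\{\pm1\}$, all nonzero frequencies, or all odd frequencies when $K$ is even. In particular, **no low-pass band $\{\pm1,\dots,\pm n\}$ with $2\le n<\lfloor K/2\rfloor$ is admissible.**

## IV. A Potential Game Analysis

Consider finitely many agents with a common coupling $A$. Agent $i$ receives evidence $b_i(a_{-i})$ and has utility $[Pb_i(a_{-i})]_k$ for action $k$. The game is *nondegenerate* if each of these evidence vectors has a strict best response. It is an *exact potential game* if a single function of the action profile records every unilateral change in utility [16].

In *sequential play*, agents revise in cyclic order. The revising agent runs (2) as in Assumption 2. It keeps its action if that action is selected, and otherwise adopts a selected action. There are finitely many evidence vectors, so one sufficiently small $\varepsilon$ serves for the whole game.

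**Theorem 4 (Convergence or cycling).** *Under Assumptions 1 and 2, fix $\nu$.*

1. *If $A$ is admissible, sequential play reaches a Nash equilibrium in every nondegenerate exact potential game.*
2. *Otherwise, there is a nondegenerate two-agent exact potential game in which sequential play from some profile cycles forever.*

*Proof.* In the first case, every change of action strictly increases the potential. The changes therefore stop, and at that point every agent plays a best response.

In the second case, Theorem 1 and (F1) give an edge $[u_j,u_k]$ and a point $v\in\overline C_j\cap\overline C_k$ with $T(v)_j\ne T(v)_k$. After exchanging $j$ and $k$ if necessary, assume $T(v)_j>T(v)_k$. Perturb $v$ into $C_j$ and into $C_k$, and rescale. This gives
$$p^+\in cT(C_j),\qquad p^-\in cT(C_k),\qquad p^\pm_j-p^\pm_k=1 .$$
Put
$$\bar p=\frac{p^++p^-}2,\qquad y=\frac{p^+-p^-}2,\qquad n=\frac{2(u_j-u_k)}{|u_j-u_k|^2}.$$
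Define $\delta(a)=y_a-y_j$ and $\sigma(a)=n_a-(n_j+n_k)/2$. Then $\delta(j)=\delta(k)=0$, $\sigma(j)=1$ and $\sigma(k)=-1$.

Give the two agents the evidence vectors
$$b_1(a_2)=\bar p+\sigma(a_2)y-\delta(a_2)n,\qquad b_2(a_1)=\bar p-\sigma(a_1)y+\delta(a_1)n .$$
These lie in $E$, and the game has the exact potential
$$\Phi(a_1,a_2)=\bar p_{a_1}+\bar p_{a_2}+\sigma(a_2)\delta(a_1)-\sigma(a_1)\delta(a_2).$$

We have $b_1(j)=b_2(k)=p^+$ and $b_1(k)=b_2(j)=p^-$. By Lemma 2, for small $|\nu|$ and actions in $\{j,k\}$, agent 1 copies agent 2, while agent 2 takes the action that agent 1 does not play. So play cycles through all four profiles in $\{j,k\}^2$.

A small generic change of $\bar p$ within $E$ makes the game nondegenerate. By Lemma 2, it preserves these selections. Finally, by (3), multiplying the evidence by a large constant transfers the example to the given $\nu$. ∎

The error of an inadmissible coupling need not be confined to nearly tied actions. Recall the coverage game of [1]. For a probability vector $V$ and $\rho>0$, its evidence and potential are
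$$b_{ik}=V_k-\rho\,\#\{l\ne i:a_l=k\},\qquad \Phi(a)=\sum_i(PV)_{a_i}-\frac\rho2\sum_{i\ne l}P_{a_ia_l}.$$

**Theorem 5 (Worst response).** *Let $K\equiv1\pmod4$ be a sufficiently large prime, let $\chi$ be the Legendre symbol, and take the circulant coupling $A_{jk}=\chi(j-k)/\sqrt K$. Under Assumptions 1 and 2:*

1. *There is a nonempty open set of evidence on which, for all small $|\nu|$, the dynamics select the unique action of lowest utility.*
2. *For every number of agents there is a coverage game in which, for all small $|\nu|$, sequential play from any profile reaches the unique global minimizer of the potential and stays there.*

*Proof.* Let $J$ be the all-ones matrix. We use the identities $\sum_j\chi(j)=0$ and $\sum_j\chi(j)\chi(j-k)=-1$ for $k\ne0$. They give $A\mathbf 1=0$ and $A^2=I-J/K$, so
$$2P=I-J/K+A .$$
They also show that, for $k\ne0$, the mean of $\chi(k-j)$ over the nonzero squares $j$ is $-(1+\chi(k))/(K-1)$.

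Let $B$ be a uniformly random set of $\ell=\lceil2\sqrt K\rceil$ nonzero squares. We apply Hoeffding's inequality for sampling without replacement [17]. For each $k\ne0$, the sum $\sum_{j\in B}\chi(k-j)$ deviates from its mean by more than $2\sqrt{\ell\log K}$ with probability at most $2K^{-2}$. Fix a set $B$ for which no such deviation occurs. For $k=0$, the sum equals $\ell$.

With $\kappa=K^{-1/4}\sqrt{\log K}$, we obtain the entrywise estimates
$$2P\mathbf 1_B=\mathbf 1_B+2e_0+O(\kappa),\qquad 2Pe_0=e_0+O(\kappa).$$
Define
$$v=2P\big(\tfrac52e_0-\mathbf 1_B\big)=\tfrac12e_0-\mathbf 1_B+O(\kappa).$$
For large $K$, we have $v\in C_0$.

Write $v^{\circ3}=\frac18e_0-\mathbf 1_B+\zeta$. The entries of $\zeta$ are $O(\kappa)$ on $B\cup\{0\}$ and $O(\kappa^3)$ elsewhere. Therefore
$$\|\zeta\|_\infty=o(1),\qquad\|\zeta\|_1=O(\sqrt K\kappa+K\kappa^3)=o(\sqrt K).$$
All entries of $2P-I$ are $O(K^{-1/2})$, so $\|P\zeta\|_\infty=o(1)$. It follows that, entrywise,
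$$2T(v)=-\tfrac{15}8e_0-\mathbf 1_B+o(1).$$
Thus $0$ is the unique worst action for all evidence near $cT(v)$. By Lemma 2, it is also the selected action. This proves the first claim.

For the second claim, choose $\eta>0$ small enough that $V=\mathbf 1/K+\eta T(v)$ is a probability vector. Then $PV=\eta T(v)\in cT(C_0)$. For small $\rho$ and $|\nu|$, Lemma 2 shows that every agent selects $0$, whatever the others play. The profile $(0,\dots,0)$ uniquely minimizes $\sum_i(PV)_{a_i}$, so it uniquely minimizes $\Phi$ for small $\rho$. ∎

## V. Conclusion

Making a subspace dominant determines which evidence drives a decision, but saturation also affects which action wins. In the onset window, best response is realized exactly when the cubic term preserves every wall between adjacent actions. For vertex-transitive couplings, this forces a reflection symmetry of the fourth moments. For translation-invariant couplings, it leaves only products of polygons, simplices, cross-polytopes and demicubes. The same condition separates convergence in all nondegenerate exact potential games from the existence of cycles.

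These results assume symmetric coupling, constant gain, a supercritical nonlinearity and a start from rest. They do not cover the hysteretic extension of [1], and the positive results are not claimed outside the onset window. The failures occur in every neighborhood of onset, so small gain offset and small evidence alone do not exclude them.
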